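\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{remark}{\textbf{Remark}}

\title{\LARGE \bf Exact gain conditions for hierarchical \\ formation control without reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies single-integrator agents arranged in an acyclic hierarchy, where each follower descends a potential made of distance errors and a signed area or signed volume error. For a follower whose neighbors are pinned and include a nondegenerate base, we give necessary and sufficient conditions for global and for almost global convergence. They hold for every target position, all positive gains and every dimension $m\ge2$. In the plane with unit distance weights, they determine the admissible area gains of every nondegenerate triangle, endpoints included. The gains which work almost globally for all such triangles form exactly the interval $[2,8]$. No gain works globally if the foot of the altitude is at least $3\sqrt2$ base lengths from the midpoint of the base, and this constant is sharp. Finally, a hierarchy with any number of agents is shown to converge almost globally if and only if each pinned follower does.
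\end{abstract}

\section{INTRODUCTION}

Distance-based formation control is attractive because the agents need no common coordinate frame (see the survey \cite{OPA}). Distances alone, however, do not distinguish a triangle from its mirror image. Anderson et al.\ \cite{ASSAS} removed this ambiguity for three and four agents by adding a signed area error, with gain $K$, to the potential function.

Sugie et al.\ \cite{SASD} used this potential in a hierarchy with any number of agents. Their main theorem concerns one agent which is to form an \textit{equilateral} triangle with two pinned agents. Convergence is global for $K>3/2$ and almost global for $2\sqrt3-2<K\le3/2$, while an incorrect stable equilibrium exists for $0<K<2\sqrt3-2$.

Several extensions followed. To describe them, let the pinned agents be at $(\pm c,0)$ and the target at $(a,b)$. Cao et al.\ \cite{CSAS} obtained almost global convergence for general triangles, and for hierarchies built from them, with the particular gain $K=4$. Liu et al.\ \cite{LQZK} treated $n$ agents with sufficiently large gains under the restriction $a^2<8c^2$. They also reported a bounded range of admissible gains for one triangle which violates it. Sugie et al.\ \cite{STAS} analyzed the isosceles case $a=0$, where convergence is global if and only if $K>b^2/(2c^2)$. They also showed that high gain fails when $a^2>8c^2$. These works leave open which gains are admissible for a general triangle, and they are confined to the plane. Other authors avoid incorrect attractors, also in three dimensions, by controlling different variables \cite{LQ,MBHD}. Our subject is the original gradient law.

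In this paper the admissible gains are determined completely, in the setting of Section II.
\begin{itemize}
\item Theorem 1 characterizes global and almost global convergence of a follower with pinned neighbors, in any dimension $m\ge2$. As a consequence, an explicit interval of gains works almost globally for all simplices over a given nondegenerate base.
\item Theorem 2 gives the exact gain intervals of every nondegenerate planar triangle, for unit distance weights. It leads to the two sharp statements in the abstract.
\item Theorem 3 shows that the same conditions are necessary and sufficient for the whole hierarchy, even at gains where incorrect equilibria are degenerate. Here global convergence refers to all initial states from which the first $m$ agents reach their own shape.
\end{itemize}

Our starting point is that the potential of a follower is a double well potential. Its critical points can be studied through a secular equation, a method from the theory of trust region subproblems \cite{Mar}. In particular, \cite{XSFX,HSY} characterize a local non-global minimizer by a secular root between the two smallest eigenvalues, and Lemma 1 below adapts that analysis. A related distance-only cost was studied for source localization in \cite{FDA}. Knowing the local minimizers does not settle our problem, since a degenerate equilibrium which is not a minimizer may or may not attract a set of positive measure. We decide all such cases, also when the neighbors are still moving.

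Section II states the problem. Section III treats first the pinned follower and then the hierarchy. Examples are given in Section IV, and Section V concludes.

\section{PROBLEM SETTING}

Consider $n>m\ge2$ point agents
\[
\dot p_k=u_k,\qquad p_k\in{\bf R}^m,\quad k=1,\dots,n .
\]
A target $p^*=(p_1^*,\dots,p_n^*)$ is given, with $p_1^*,\dots,p_m^*$ affinely independent. The desired set is
\[
{\cal P}=\{(Qp_k^*+\tau)_{k=1}^n:\ Q\in SO(m),\ \tau\in{\bf R}^m\},
\]
so reflections are not accepted. Agent $k$ measures the relative positions of its neighbors ${\cal N}_k\subset\{1,\dots,k-1\}$. There are two kinds of agents.
\begin{itemize}
\item[(A)] The \textit{base agents} $k\le m$ have ${\cal N}_k=\{1,\dots,k-1\}$.
\item[(B)] Each \textit{follower} $k>m$ has at least $m$ neighbors. Among them, $j_1,\dots,j_m$ are selected, with affinely independent target positions. They define the signed volume
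\[
Z_k=\frac1{m!}\det\begin{bmatrix}1&\cdots&1&1\\ p_{j_1}&\cdots&p_{j_m}&p_k\end{bmatrix}.
\]
\end{itemize}
Let $d_{kj}^*$ and $Z_k^*$ be the distances and signed volumes of $p^*$. The control law is $u_k=-\partial V_k/\partial p_k$, where
\begin{equation}\label{eq:V}
\begin{split}
V_k={}&\frac14\sum_{j\in{\cal N}_k}w_{kj}\bigl(\|p_k-p_j\|^2-d_{kj}^{*2}\bigr)^2\\
&+\frac12K_k(Z_k-Z_k^*)^2
\end{split}
\end{equation}
with $w_{kj}>0$ and $K_k>0$. The last term is omitted for base agents, and $V_1\equiv0$. For $m=2$, two neighbors per follower and $w_{kj}=1$, this is the law of \cite{SASD}.

``Almost all'' means outside a Lebesgue null set, and convergence from almost all initial states is called \textit{almost global}. The letter $C$ denotes positive constants which may change from line to line.

\section{MAIN RESULTS}

\subsection{Analysis for one follower with pinned neighbors}

Fix $k\ge2$, pin the neighbors at their target positions, and drop the index $k$ from the gains. Put
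\begin{gather*}
W=\sum_jw_j,\qquad o=\frac1W\sum_jw_jp_j^*,\\
r_j=p_j^*-o,\qquad x=p_k-o,\qquad q=p_k^*-o .
\end{gather*}
The $j$th error in \eqref{eq:V} equals $\|x\|^2-\|q\|^2-2r_j^T(x-q)$. Also $Z_k-Z_k^*=\xi^T(x-q)$, where $\xi$ is normal to the base $p^*_{j_1},\dots,p^*_{j_m}$ and $m\|\xi\|$ is the $(m-1)$-volume of that base. Since $\sum_jw_jr_j=0$, we obtain $V_k=WU(x)$ with
\begin{align}
U(x)&=\tfrac14(\|x\|^2-\|q\|^2)^2+\tfrac12(x-q)^TA(x-q),\label{eq:U}\\
A&=\frac1W\Bigl(2\sum_jw_jr_jr_j^T+K\xi\xi^T\Bigr).\label{eq:A}
\end{align}
For a base agent the term $K\xi\xi^T$ is absent. For a follower $A$ is positive definite by (B). The factor $W$ is removed by rescaling time.

For a follower, choose orthonormal coordinates in which $A={\rm diag}(\alpha_1,\dots,\alpha_m)$ with $0<\alpha_1\le\dots\le\alpha_m$. Define
\begin{equation}\label{eq:F}
F(\lambda)=\sum_{i:\,q_i\ne0}q_i^2\,\frac{\lambda-2\alpha_i}{(\lambda-\alpha_i)^2},
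\end{equation}
with the value $-\infty$ at its poles. The two conditions of this paper are
\begin{itemize}
\item[(G)] \ $F(\lambda)<1$ for all $\lambda>0$;
\item[(AG)] \ $F(\lambda)<1$ for all $\lambda$ with $\alpha_1<\lambda<\alpha_2$.
\end{itemize}
The second one is vacuous if $\alpha_1=\alpha_2$.

Four lemmas precede the theorem. With $\lambda=\|q\|^2-\|x\|^2$ and $D=A-\lambda I$, the gradient and Hessian of $U$ are
\begin{equation}\label{eq:grad}
\nabla U=Dx-Aq,\qquad H=D+2xx^T .
\end{equation}
We call a critical point a \textit{strict saddle} if $H$ has a negative eigenvalue there. The pseudoinverse of $D$ is written $D^+$.

{\bf Lemma 1:} Let $A$ be positive definite.

(a) The point $q$ is the only critical point of $U$ if and only if (G) holds.

(b) If (AG) fails, there is a critical point $\bar x\ne q$ at which either $H\succ0$, or $H\succeq0$ and $\ker H$ is spanned by a unit vector $v_0$ with $\bar x^Tv_0>0$.

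(c) If (AG) holds, every critical point other than $q$ is a strict saddle, with at most one exception $\bar x$. At the exceptional point, $\lambda=\alpha_2$ and
\begin{equation}\label{eq:exc}
H\succeq0,\quad \bar x\perp\ker D,\quad \sigma:=-1-2\bar x^TD^+\bar x\ge0 .
\end{equation}

{\bf Proof:} The equation $Dx=Aq$ has no solution if $\lambda$ is a pole of $F$. Otherwise its solutions are $x(\lambda)+v$, where $v\in\ker D$ and $x(\lambda)=D^+Aq$ is orthogonal to $\ker D$. The remaining requirement $\lambda=\|q\|^2-\|x\|^2$ becomes
\[
\|v\|^2=\varphi(\lambda):=\|q\|^2-\lambda-\|x(\lambda)\|^2=\lambda\,(F(\lambda)-1).
\]
Differentiation gives
\begin{equation}\label{eq:phi}
\varphi'(\lambda)=-1-2x(\lambda)^TD^+x(\lambda).
\end{equation}
The value $\lambda=0$ yields $x=q$. For $\lambda<0$ we have $v=0$ and $\varphi>0$, so there is no critical point. Hence every other critical point has $\lambda>0$ and $F(\lambda)\ge1$. Conversely, each positive root of $F=1$ yields a critical point $x(\lambda)\ne q$.

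Now $F$ is continuous with values in $[-\infty,\infty)$, and $F\le0$ for $\lambda\le2\alpha_1$. So if $F(\lambda_0)\ge1$, the equation $F=1$ has a least root $\lambda_1\in(2\alpha_1,\lambda_0]$, and $\varphi'(\lambda_1)=\lambda_1F'(\lambda_1)\ge0$. This proves (a).

If (AG) fails, then $\alpha_1<\lambda_1<\alpha_2$. At $\bar x=x(\lambda_1)$ we have $\det D<0$, and \eqref{eq:phi} gives
\[
\det H=\det D\,(1+2\bar x^TD^{-1}\bar x)=-\varphi'(\lambda_1)\det D\ge0 .
\]
Since $H\succeq D$, the second smallest eigenvalue of $H$ is positive. Therefore $H\succeq0$ and its kernel has dimension at most one. If $H$ is singular, then $\bar x^TD^{-1}\bar x=-1/2$ and $HD^{-1}\bar x=0$. Normalizing $-D^{-1}\bar x$ gives $v_0$, which proves (b).

If (AG) holds, then $F<1$ on $(0,\alpha_2)$, so a critical point $\bar x\neq q$ has $\lambda\ge\alpha_2$. If $\lambda>\alpha_2$, then $D$ is negative definite on the first coordinate plane. That plane contains a nonzero vector orthogonal to $\bar x$, so $\bar x$ is a strict saddle. If $\lambda=\alpha_2$, continuity forces $F(\alpha_2)=1$. Thus $v=0$, $\bar x=x(\alpha_2)$ and $\sigma=\varphi'(\alpha_2)\ge0$. Such a point is either a strict saddle or satisfies \eqref{eq:exc}. {\bf (QED)}

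To cover moving neighbors at the same time, we study
\begin{equation}\label{eq:pert}
\dot x=-\nabla U(x)+g(t,x).
\end{equation}
Here $g$ and $\partial g/\partial x$ are continuous, and there is $\gamma>0$ such that, on each bounded set of $x$,
\begin{equation}\label{eq:g}
\|g\|+\|\partial g/\partial x\|\le Ce^{-\gamma t}.
\end{equation}
The next lemma is of a known type \cite{HT}. A short proof is included.

{\bf Lemma 2:} Let $A\succeq0$. Every bounded solution of \eqref{eq:pert} converges to a critical point of $U$. The convergence is exponential if $U\le C\|\nabla U\|^2$ near the limit.

{\bf Proof:} Put $h=\|\nabla U(x(t))\|+e^{-\gamma t}$ and $E=U(x(t))+Me^{-2\gamma t}$. For large $M$,
\[
\dot E\le-\tfrac12\|\nabla U\|^2+\tfrac12\|g\|^2-2\gamma Me^{-2\gamma t}\le-\tfrac14h^2 .
\]
So $E$ decreases strictly to a limit $E_\infty$, and $x(t)$ approaches the compact set $\{U=E_\infty\}$. By the {\L}ojasiewicz gradient inequality \cite{Loj} and a finite covering, there is $\theta\in[1/2,1)$ with $|U-E_\infty|^\theta\le C\|\nabla U\|$ near this set. Hence $(E-E_\infty)^\theta\le Ch$ for large $t$. This gives $-\frac{d}{dt}(E-E_\infty)^{1-\theta}\ge h/C$, and so
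\[
\int_t^\infty h\le C(E(t)-E_\infty)^{1-\theta}.
\]
As $\|\dot x\|\le Ch$, the solution converges, and its limit is critical. Under the additional hypothesis, $E_\infty=0$ and we may take $\theta=1/2$. Then $\dot E\le-E/C$, so the last integral decays exponentially. {\bf (QED)}

{\bf Lemma 3:} The following sets of initial states of \eqref{eq:pert} are null:

(a) for $A\succeq0$, those whose solutions converge to some strict saddle;

(b) for $A\succ0$, those whose solutions converge to the exceptional point of Lemma 1(c).

{\bf Proof:} We use the usual cone criterion. Let $P\ne0$ be an orthogonal projection. Suppose that all differences $\delta$ of points of a set $S$ satisfy
\begin{equation}\label{eq:cone}
\|P\delta\|\le\|(I-P)\delta\| .
\end{equation}
Then $S$ lies in a Lipschitz graph over $\ker P$ and is null. The solution map from time $0$ to time $T$ is a diffeomorphism onto its image, so the initial states leading to $S$ at time $T$ are null as well.

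(a) Fix a strict saddle with Hessian $H$. Let $P$ project onto the span of the eigenvectors with negative eigenvalues, these being at most $-\omega<0$. Choose a small open ball $B$ about the saddle, and let $T$ be large. The difference of two solutions which stay in $B$ for $t\ge T$ obeys $\dot\delta=-(H+R(t))\delta$ with $\|R\|\le\omega/4$. For $\Theta=\|P\delta\|^2-\|(I-P)\delta\|^2$ we get
\[
\dot\Theta\ge2\omega\|P\delta\|^2-\tfrac\omega2\|\delta\|^2\ge\omega\Theta\quad\text{whenever }\Theta>0 .
\]
Since $\delta$ is bounded, $\Theta(T)\le0$, which is \eqref{eq:cone}. Countably many such balls cover all strict saddles. Taking the union over these balls and over large integers $T$ proves (a).

(b) Let $D=A-\alpha_2I$, and let $P$ project onto $\ker D$. Put
\[
z=x-\bar x,\quad \eta=Pz,\quad \mu=\|\bar x\|^2-\|x\|^2=-2\bar x^Tz-\|z\|^2 .
\]
By \eqref{eq:grad} and $P\bar x=0$,
\begin{equation}\label{eq:z}
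\dot z=-Dz+\mu(\bar x+z)+g,\qquad \dot\eta=\mu\eta+Pg .
\end{equation}

First we show that $z\to0$ implies $\eta=O(e^{-\gamma t})$. Put $\nu(t)=\exp\int_0^t\mu$. Since $\mu\to0$, the function $g/\nu$ decays exponentially. So $\eta/\nu$ has a limit $\eta_\infty$, and
\[
\eta(t)-\nu(t)\eta_\infty=-\int_t^\infty\frac{\nu(t)}{\nu(t')}Pg\,dt'=O(e^{-\gamma t}).
\]
Suppose $\eta_\infty\ne0$. Then $\nu\le C\|z\|$ for large $t$. Hence $\nu\to0$, that is, $\int_0^\infty\mu=-\infty$. Moreover $|\mu|\le C\|z\|\le C\|z\|^2/\nu$ for large $t$, and so
\begin{equation}\label{eq:div}
\int_0^\infty\frac{\|z\|^2}{\nu}\,dt=\infty .
\end{equation}
Let $v_1=D^+\bar x$ and $v_2=D^+v_1$. Then $Dv_1=\bar x$, $Dv_2=v_1$, $2v_1^T\bar x=-1-\sigma$ and $v_2^T\bar x=\|v_1\|^2$. In particular $v_1\ne0$. Substitution in \eqref{eq:z} gives the identities
\begin{align}
\frac d{dt}\,\frac{2v_1^Tz-\sigma}{\nu}&=\frac{\|z\|^2+2v_1^Tg}{\nu},\label{eq:id1}\\
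\frac d{dt}\,\frac{\|v_1\|^2+v_2^Tz}{\nu}&=\frac{-v_1^Tz+v_2^Tg}{\nu}.\label{eq:id2}
\end{align}
By \eqref{eq:div}, \eqref{eq:id1} and $\sigma\ge0$, we have $v_1^Tz/\nu\to+\infty$. Then \eqref{eq:id2} shows that $(\|v_1\|^2+v_2^Tz)/\nu\to-\infty$. This is impossible, because $z\to0$ makes the numerator eventually positive. Thus $\eta_\infty=0$, as required.

Second, choose a small ball $B$ about $\bar x$ on which $|\mu|\le\gamma/8$ and $\nabla^2U\succeq-(\gamma/16)I$. Let $S_T$ consist of the states at time $T$ of the solutions with
\[
x(t)\in B,\quad\|\eta(t)\|\le e^{-\gamma t/2}\qquad(t\ge T).
\]
By the first step, every solution converging to $\bar x$ has this property for all large $T$. For large $T$, the difference $\delta=x-\tilde x$ of two such solutions satisfies $\|\delta(t)\|\le e^{\gamma(t-T)/8}\|\delta(T)\|$. Also,
\[
P\dot\delta=\mu P\delta+(\mu-\tilde\mu)\tilde\eta+P\bigl(g(t,x)-g(t,\tilde x)\bigr).
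\]
The last two terms are bounded by $Ce^{-\gamma t/2}\|\delta\|$, with $C$ independent of $T$ and of the solutions. Multiply by $\exp(-\int_T^t\mu)$ and integrate over $[T,\infty)$. The boundary term at infinity vanishes since $\|P\delta\|\le2e^{-\gamma t/2}$, and we obtain
\begin{align*}
\|P\delta(T)\|&\le C\|\delta(T)\|\int_T^\infty e^{\gamma(t-T)/4-\gamma t/2}\,dt\\
&=\frac{4C}\gamma e^{-\gamma T/2}\|\delta(T)\| .
\end{align*}
So $S_T$ satisfies \eqref{eq:cone} for large $T$. The union over large integers $T$ proves (b). {\bf (QED)}

{\bf Lemma 4:} Let $A\succ0$, suppose that (AG) fails, and let $\bar x$ be as in Lemma 1(b). For each $\gamma>0$ there are $\varepsilon>0$ and a nonempty open set $O$ with the following property. If $\|g(t,x)\|\le\varepsilon e^{-\gamma t}$ whenever $t\ge0$ and $\|x-\bar x\|\le1$, then no solution of \eqref{eq:pert} starting in $O$ converges to $q$.

{\bf Proof:} If $H\succ0$, a small ball about $\bar x$ is forward invariant for small $\varepsilon$, and we take it as $O$. Otherwise write $z=x-\bar x=\zeta v_0+z_\perp$ with $z_\perp\perp v_0$. Let $\chi=\bar x^Tv_0>0$, and let $\omega$ be the least positive eigenvalue of $H$. We have
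\[
\nabla U(x)=Hz+\|z\|^2\bar x+2(\bar x^Tz)z+\|z\|^2z .
\]
For $\|z_\perp\|\le\vartheta\zeta$ with $0<\vartheta<1$, this gives $v_0^T\nabla U=3\chi\zeta^2+O(\vartheta\zeta^2+\zeta^3)$. Fix a small $\vartheta$. For small $\rho>0$, set $\varepsilon=\chi\rho^2/4$ and
\[
\Omega(t)=\{x:\ \tfrac12\rho e^{-\gamma t/2}<\zeta<\rho,\ \|z_\perp\|<\vartheta\zeta\}.
\]
On the closure of $\Omega(t)$ we have $\|g\|\le\chi\zeta^2$. Hence
\[
-5\chi\zeta^2\le\dot\zeta\le-\chi\zeta^2,\qquad \frac d{dt}\|z_\perp\|\le-\omega\|z_\perp\|+C\zeta^2 ,
\]
the latter for $z_\perp\ne0$. On the face $\zeta=\rho$ we have $\dot\zeta<0$. On the other two faces we have, respectively,
\begin{align*}
\tfrac d{dt}\bigl(\zeta-\tfrac12\rho e^{-\gamma t/2}\bigr)&\ge\tfrac\gamma2\zeta-5\chi\zeta^2>0,\\
\tfrac d{dt}\bigl(\|z_\perp\|-\vartheta\zeta\bigr)&\le-\omega\vartheta\zeta+C\zeta^2<0,
\end{align*}
provided $\rho$ is small. So a solution starting in $O=\Omega(0)$ remains in $\Omega(t)$, and thus stays away from $q$. {\bf (QED)}

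{\bf Theorem 1:} Let $m\ge2$, and let the neighbors of follower $k$ satisfy (B) and be pinned at their target positions. Then:

(i) $p_k$ converges to $p_k^*$ from every initial position if and only if (G) holds;

(ii) $p_k$ converges to $p_k^*$ from almost all initial positions if and only if (AG) holds;

(iii) if (AG) fails, all trajectories from some nonempty open set converge to incorrect equilibria.

Whenever $p_k$ converges to $p_k^*$, it does so exponentially.

{\bf Proof:} Take $g=0$. Solutions are bounded because $U$ is coercive, so they converge to critical points by Lemma 2. Now (i) follows from Lemma 1(a), sufficiency in (ii) from Lemmas 1(c) and 3, and necessity in (ii) and (iii) from Lemma 4. At $q$ the Hessian $A+2qq^T$ is positive definite, so Lemma 2 gives the exponential rate. {\bf (QED)}

The theorem yields gains which depend on the base of a simplex but not on its apex.

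{\bf Corollary 1:} In Theorem 1, let the follower have exactly $m$ neighbors. Let $\beta_1\le\dots\le\beta_{m-1}$ be the nonzero eigenvalues of $(2/W)\sum_jw_jr_jr_j^T$, and put $\kappa=K\|\xi\|^2/W$. Convergence is almost global for every target $p_k^*$ off the hyperplane of the neighbors if and only if
\begin{itemize}
\item $\kappa\ge\beta_1/2$, in the case where $m\ge3$ and $\beta_2\le2\beta_1$;
\item $\beta_1/2\le\kappa\le2\beta_1$, in all other cases.
\end{itemize}

{\bf Proof:} The eigenvalues of $A$ are $\beta_1,\dots,\beta_{m-1},\kappa$, so the stated condition says $\alpha_2\le2\alpha_1$. If it holds, then $F\le0$ on $(\alpha_1,\alpha_2)$ for every $q$. If not, fix $\lambda\in(2\alpha_1,\alpha_2)$ and an eigenbasis containing $\xi/\|\xi\|$. Take $q_i=1$ for $i\ge2$ and $q_1$ large. This target is off the hyperplane and has $F(\lambda)>1$. {\bf (QED)}

\subsection{Analysis for the three-agent case in the plane}

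We return to the setting of \cite{SASD}, now with an arbitrary triangle. Let $m=2$, let both distance weights be $1$, and pin the two neighbors at $(\pm1,0)$. Let the target be $(a,b)$ with $b>0$. This covers every nondegenerate triangle, since a change of the length unit only rescales time and leaves $K$ unchanged. Define
\[
Y(s)=a^2+b^2-\frac s2-\frac{16a^2}{(s-4)^2},\qquad s\ge0 .
\]
The last term is omitted if $a=0$, and $Y(4)=-\infty$ otherwise. With $y(s)=\sqrt{\max\{Y(s),0\}}$, put
\begin{align*}
K_G&=\sup_{s>0}\frac{s\,y(s)}{y(s)+b},\qquad K_-=\sup_{0<s<4}\frac{s\,y(s)}{y(s)+b},\\
K_+&=\inf_{s:\,y(s)>b}\frac{s\,y(s)}{y(s)-b}\qquad(\inf\emptyset=\infty).
\end{align*}

{\bf Theorem 2:} For the planar system just described:

(i) convergence to $(a,b)$ is global if and only if $K_G<K<K_+$;

(ii) it is almost global if and only if $K_-<K<K_+$, or else $K=K_-$, $a=0$ and $b^2\ge8/3$.

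Moreover $0<K_-<2$ and $K_+>8$, and $K_+=\infty$ if and only if $a^2\le8$.

{\bf Proof:} Here $A={\rm diag}(2,K/2)$ and $q=(a,b)^T$. With $s=2\lambda$, the function $F$ becomes
\begin{equation}\label{eq:Phi}
\Phi(s)=f(s)+\frac{2b^2(s-2K)}{(s-K)^2},\quad f(s)=\frac{2a^2(s-8)}{(s-4)^2}.
\end{equation}
Direct calculation gives
\[
\tfrac s2(\Phi-1)=Y-\frac{b^2K^2}{(s-K)^2},\qquad \tfrac s2(f-1)=Y-b^2 .
\]
Hence $\Phi(s)\ge1$ is equivalent to $y(s)|s-K|\ge bK$. In other words, one of the following must hold:
\begin{align}
&K\le\frac{sy}{y+b} &&(\text{and then }s>K),\label{eq:low}\\
&y>b\ \text{ and }\ K\ge\frac{sy}{y-b} &&(\text{and then }s<K).\label{eq:high}
\end{align}

First consider \eqref{eq:high}. The inequality $y>b$ means $f>1$, which forces $s>8$. The maximum of $f$ is $f(12)=a^2/8$. So $\{y>b\}$ is empty if $a^2\le8$. Otherwise it is a bounded open interval, at whose ends $sy/(y-b)$ tends to infinity. The infimum $K_+$ is then attained and exceeds $8$. In either case, \eqref{eq:high} holds for some $s$ if and only if $K\ge K_+$, and every such $s$ lies in $(4,K)$.

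Next, the function $sy/(y+b)$ is continuous on $[0,\infty)$. It vanishes at $0$ and for large $s$, and it is positive for small $s>0$. So $K_G$ is attained, and \eqref{eq:low} holds for some $s$ if and only if $K\le K_G$. With Theorem 1, this proves (i).

Condition (AG) concerns the values of $s$ strictly between $4$ and $K$. It therefore fails exactly when $K\ge K_+$ or \eqref{eq:low} holds for some $s<4$. On $(0,4]$ we have $y<b$, whence $0<K_-<2$. It remains to decide when the supremum $K_-$ is attained. If $a\ne0$, then $y=0$ near $s=4$, so it is attained. If $a=0$ and $s\le2b^2$, then $s=2(b^2-y^2)$ and
\begin{equation}\label{eq:iso}
\frac{sy}{y+b}=2y(b-y).
\end{equation}
This function increases strictly in $s$ up to its maximum at $s=3b^2/2$. So $K_-$ is attained if and only if $b^2<8/3$, which proves (ii). {\bf (QED)}

\begin{remark}
For $a=0$, formula \eqref{eq:iso} gives $K_G=b^2/2$. It also gives $K_-=b^2/2$ if $b^2<8/3$, and $K_-=2\sqrt{b^2-2}\,(b-\sqrt{b^2-2})$ otherwise. These are the thresholds found in \cite{STAS}. At $K=K_-$ the Hessian at the relevant incorrect equilibrium is singular and does not decide the outcome.
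\end{remark}

The interval in Theorem 2(i) can be empty. The next result shows how far both kinds of convergence extend.

{\bf Corollary 2:} In the setting of Theorem 2:

(i) a gain $K$ gives almost global convergence for every nondegenerate triangle if and only if $2\le K\le8$;

(ii) if $|a|\ge6\sqrt2$, no gain gives global convergence, whatever $b$ is;

(iii) if $|a|<6\sqrt2$, some gain gives global convergence for each sufficiently large $b$.

{\bf Proof:} Part (i) is Corollary 1 with $\beta_1=2$ and $\kappa=K/2$.

For (ii), suppose that $a^2\ge72$ and $\Phi<1$ everywhere. As $f(12)\ge9$, the second term of \eqref{eq:Phi} must be negative at $s=12$. So $K>6$, and $3K-8>5K/3$. Therefore
\[
1>\Phi(3K)\ge\frac{144(3K-8)}{9K^2}+\frac{b^2}{2K}>\frac{26}K+\frac{b^2}{2K}.
\]
Thus $b^2<2(K-26)$, and in particular $K>26$. It follows that
\[
\Phi(12)\ge9-\frac{4b^2(K-6)}{(K-12)^2}>9-\frac{8(K-26)(K-6)}{(K-12)^2}>1,
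\]
a contradiction.

For (iii), choose $\theta\in(0,1)$ with $a^2/8-8\theta<1$, and set $K=b^2/(2\theta)$. The second term of \eqref{eq:Phi} decreases on $[0,K)$ from the value $-8\theta$. On $(K,\infty)$ its maximum is $\theta$, at $s=3K$. Also $f\le a^2/8$ and $f(s)\le2a^2/s$. Hence $\Phi<1$ on $(0,K]$, and $\Phi\le2a^2/K+\theta$ on $(K,\infty)$. The last bound is below $1$ for large $b$. {\bf (QED)}

\subsection{Hierarchical control for the $n$-agent case}

Now all agents move simultaneously. Each follower has its own conditions (G) and (AG), computed from the target and the gains as in Section III-A. Call an initial state \textit{admissible} if the base agents converge to a congruent copy of $(p_1^*,\dots,p_m^*)$.

{\bf Theorem 3:} Consider the system of Section II, with any $n>m\ge2$.

(i) Almost all initial states are admissible. For $m=2$ they are exactly those with $p_1(0)\ne p_2(0)$.

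(ii) The state $p(t)$ converges to a point of ${\cal P}$ from every admissible initial state if and only if every follower satisfies (G).

(iii) It converges to a point of ${\cal P}$ from almost all initial states if and only if every follower satisfies (AG).

Whenever $p(t)$ converges to a point of ${\cal P}$, it does so exponentially.

{\bf Proof:} If agents $1,\dots,k-1$ remain bounded, then $p_k^Tu_k\le-W\|p_k\|^4+C(1+\|p_k\|^3)$. By induction, all solutions exist for $t\ge0$ and are bounded.

Say that the first $k$ agents \textit{succeed} if $p_j(t)\to Qp_j^*+\tau$ for all $j\le k$, with some $Q\in SO(m)$ and $\tau$. The initial states for which this happens form a Borel set. Agent 1 always succeeds. Suppose that the first $k-1$ agents succeed at an exponential rate, and fix their trajectory. The control law commutes with rotations and translations, so we may assume $Q=I$ and $\tau=0$. Since $u_k$ is a polynomial in the positions, $x=p_k-o$ satisfies \eqref{eq:pert} and \eqref{eq:g} after rescaling time. By Lemma 2 it converges to a critical point of $U$.

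First let $k\le m$. Congruent configurations of at most $m$ points differ by a rotation and a translation. So the first $k$ agents succeed exactly when the limit is a zero of $U$. Here $A\succeq0$ and $\dim\ker A=m-k+2\ge2$. Consider a critical point, with $\lambda$ as in \eqref{eq:grad}.
\begin{itemize}
\item If $\lambda=0$, then $A(x-q)=0$ and $U=0$.
\item If $\lambda<0$, then $x=(A-\lambda I)^{-1}Aq$. So $\|x\|\le\|q\|$, which contradicts $\lambda<0$.
\item If $\lambda>0$, take a nonzero $v\in\ker A$ orthogonal to $x$. Then $v^THv<0$, so the point is a strict saddle.
\end{itemize}
By Lemma 3(a), almost all $p_k(0)$ lead to success. For the rate, write $U=\frac12\|\Psi\|^2$ with
\[
\Psi(x)=\Bigl(\tfrac{\|x\|^2-\|q\|^2}{\sqrt2},\ A^{1/2}(x-q)\Bigr)\in{\bf R}\times{\rm range}\,A .
\]
At a zero of $U$, the components of $x$ and $q$ in $\ker A$ have equal length. This length is positive because $p_1^*,\dots,p_k^*$ are affinely independent. So the derivative of $\Psi$ is onto, and $U\le C\|\nabla U\|^2$ nearby. By Lemma 2, success is exponential.

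Second let $k>m$. The base agents determine $Q$ and $\tau$, so success means $x\to q$. It is exponential by Lemma 2. Under (G) it occurs for every $p_k(0)$, by Lemma 1(a). Under (AG) it occurs for almost all $p_k(0)$, by Lemmas 1(c) and 3.

Induction and Fubini's theorem now give the first statement of (i), sufficiency in (ii) and (iii), and the exponential rate. For $m=2$, agent 2 moves on a ray from $p_1$, and its distance $r$ obeys $\dot r=-w_{21}r(r^2-d_{21}^{*2})$. This completes (i).

If follower $k$ violates (G), place all earlier agents at their targets and agent $k$ at an incorrect critical point. These agents never move, which proves necessity in (ii).

Finally, let $k$ be the first follower which violates (AG). The first $k-1$ agents succeed exponentially from almost all initial states. Hence, for some integer $\ell$, their successful initial states with
\[
\|p_j(t)-p_j(\infty)\|\le\ell e^{-t/\ell}\qquad(j<k,\ t\ge0)
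\]
form a set of positive measure. Its image $S$ under the time-$T$ flow of these agents also has positive measure. For initial states in $S$, the same bound holds with the extra factor $e^{-T/\ell}$. Thus, for large $T$, the hypothesis of Lemma 4 holds uniformly on $S$, with $\gamma=1/(\ell W)$ in rescaled time. For each state in $S$, a congruent copy of $O$ consists of initial positions from which agent $k$ fails. By Fubini's theorem, failure occurs on a set of positive measure. {\bf (QED)}

\begin{remark}
Let every follower have exactly $m$ neighbors and choose its gain so that $\beta_1/2\le\kappa\le2\beta_1$. Then $\alpha_2\le2\alpha_1$, and Theorem 3 gives almost global convergence for every target allowed in Section II. In the plane with unit weights, any gains $K_k\in[2,8]$ will do.
\end{remark}

\section{EXAMPLES}

All distance weights in this section are $1$. Rounded values are given only for illustration.

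{\it Equilateral triangle.} For $a=0$ and $b^2=3$, Remark 1 gives $K_G=3/2$ and $K_-=2\sqrt3-2$. This recovers the thresholds of \cite{SASD}. Since $b^2\ge8/3$, convergence is also almost global at $K=2\sqrt3-2$, the gain left undetermined there.

{\it An obtuse triangle.} The target $(a,b)=(3,1)$ was used in \cite{STAS} to illustrate failure at $K=80$. Indeed $Y(12)=7/4$, so $K_+\le12\sqrt7/(\sqrt7-2)<50$. On the other hand, $Y<1$ on $(0,8]$, $Y<2$ on $(8,20)$, and $Y<0$ for $s\ge20$. Thus $y(s)|s-20|<20$ for all $s>0$, and $K=20$ gives global convergence although $a^2>8$. The full range is $K_G\approx8.04<K<K_+\approx49.1$.

{\it The example of \cite{LQZK}.} For base length $1$ and side lengths $2.1$ and $3$, the formulas give $K_G\approx20.8$ and $K_+\approx27.1$. This agrees with the range $10.42<K/2<13.55$ reported there.

{\it Regular tetrahedron.} For unit edges we have $\beta_1=\beta_2=1/3$, $\kappa=K/144$ and
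\[
F(\lambda)=\frac23\,\frac{\lambda-2\kappa}{(\lambda-\kappa)^2},\qquad \max F=F(3\kappa)=\frac1{6\kappa}.
\]
So convergence is global if and only if $K>24$. Condition (AG) fails for $\kappa<1/9$ and is vacuous for $\kappa\ge1/3$. In between, $F$ increases on $(\kappa,1/3)$, and (AG) is equivalent to $F(1/3)\le1$. Hence convergence is almost global if and only if $K\ge48(\sqrt2-1)$.

\section{CONCLUSIONS}

For the hierarchical gradient law with distance and signed volume errors, one rational function per follower decides both global and almost global convergence. The criteria apply to any number of agents in any dimension $m\ge2$, under the nondegeneracy assumptions of Section II. In the plane with unit weights they give the exact admissible gains of every nondegenerate triangle. The results rely on single-integrator dynamics and an acyclic sensing graph. Undirected interactions and collision avoidance are not addressed.

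\end{document}
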